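# Undecidable Ghosts in Neural Networks: Generalization and Convergence of Full-Batch Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A *ghost* is a part of the parameters of a neural network that contributes nothing to its function. This study asks when training makes a ghost visible, and shows that no algorithm can tell. We consider one-hidden-layer ReLU networks, the square loss, and full-batch gradient descent on all parameters in exact arithmetic.

We construct a fixed finite training set, labelled by a single ReLU neuron, with the following property. For every sufficiently small rational step size, there is a computable family of width-four initializations that all represent the same function and all converge to zero training loss. Yet it is undecidable whether the learned function equals the teacher or misses it by a fixed amount at a fixed test point.

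On a second constructed training set, convergence to zero loss is itself undecidable at every width $p\ge2$. This holds on open sets of initializations, with uniformly bounded weights, and for every step-size schedule within a prescribed interval of small positive values. As an application, the probability of escaping a plateau of this loss from Gaussian initialization is a noncomputable number.

## 1 Introduction

Many parameters of a neural network represent the same function. Sonoda, Ishikawa and Ikeda (2021) described this redundancy for the integral representation $S[\gamma]$ of a shallow network, and called the elements of $\ker S$ ghosts. They also asked what ghosts do in learning. They gave a criterion for a bounded linear map to read a ghost out into the function, and showed that lazy learning returns the minimum-norm solution plus the unchanged initial ghost. Specific learning rules were left for future work. The 2026 revision of their paper treats readout by additive perturbations.

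Behind their question are two general aims of learning theory: to predict from the initialization whether training fits the data, and to predict which interpolant it selects. Both are within reach when training is nearly linear (Jacot et al., 2018; Chizat et al., 2019). One may hope that, once features are learned, there is still an answer, though perhaps a complicated one that depends on the ghost.

In this study, we show that there is no computable answer to either question, even for one fixed training set and at most four neurons. Finding a good network is not the obstacle, since one neuron fits the data exactly. The obstacle is that gradient descent itself can run an arbitrary program, whose input is stored in a ghost.

The closest earlier results concern bounded computations or specially designed models. Chatziafratis et al. (2019) showed that online gradient descent, cycling through examples built from the problem instance, simulates polynomial space. Abbe and Sandon (2020) and Abbe et al. (2021) emulated efficient learning algorithms on networks whose size grows with the computation. Welper (2020) designed network extensions on which gradient descent traces a Turing machine. Here the architecture and the loss are the usual ones, and neither the data nor the network grows with the computation. We know of no earlier undecidability theorem in this setting. Appendix A gives further background and credits the ideas that we borrow.

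### 1.1 Contributions of this study

**Undecidability of generalization (Theorem 3).** We give initializations that differ only by ghosts and all converge to interpolants. Whether the interpolant is the teacher is undecidable. This result uses a cancelling pair of neurons with output weights of order $\eta^{-1/2}$, where $\eta$ is the step size.

**Undecidability of convergence (Theorem 4).** Whether the loss tends to zero is undecidable already at width two. This result needs neither large weights nor exact cancellation, and it survives small perturbations of the initialization.

**Clock machines inside gradient descent (Lemma 8, Proposition 9).** Both theorems come from one mechanism. Numbers are stored as logarithms of ratios of decaying weights. Activation patterns decide which weights decay faster, and a step across a kink of the loss advances the program.

## 2 Preliminaries

In this section, we fix the model and remove the biases by a change of coordinates. All proofs are given in Appendix B.

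**Notations.** $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell^1$-norm. We put $\sigma(t):=\max(t,0)$ and use the convention $\sigma'(0)=0$. A neuron is *active* on an input if its preactivation there is positive. A set $H\subset\mathbb N$ is *recursively enumerable* if it is the set of inputs on which some program halts. An object is *rational* if all its entries are.

### 2.1 Finite models and ghosts

**Definition 1.** A *network of width $p$* is a list $\theta=(c_j,a_j,b_j)_{j=1}^p$ of neurons in $\mathbb R\times\mathbb R^m\times\mathbb R$. It represents the function
$$S[\theta](x):=\sum_{j=1}^pc_j\,\sigma(a_j\cdot x-b_j).$$
A *ghost* is a list of neurons that represents the zero function on $\mathbb R^m$.

We work with lists rather than the measures $\sum_jc_j\delta_{(a_j,b_j)}$, because gradient descent acts on lists. We need only two elementary ghosts: a neuron with output weight zero, and a cancelling pair $(c,a,b)$, $(-c/2,2a,2b)$.

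Given a training set $(x_i,y_i)_{i=1}^n$, with repetitions allowed, *gradient descent* is
$$\theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t),\qquad L(\theta):=\frac1{2n}\sum_{i=1}^n\big(S[\theta](x_i)-y_i\big)^2. \tag{1}$$
All parameters are trained, and $\nabla L$ is computed by the chain rule.

### 2.2 Weighted data

It is easier to design losses of the form
$$\mathcal L:=\frac12\sum_i\omega_i\Big(\sum_jc_j\,\sigma(w_j\cdot x_i)-y_i\Big)^2,\qquad w_j,x_i\in\mathbb R^{m+1}. \tag{2}$$

**Lemma 2** (Realization). *Suppose that the $x_i$, $y_i$ and $\omega_i\ge0$ are rational, that not all $\omega_i$ vanish, and that $d\cdot x_i>0$ for some vector $d$ and all $i$. Then there are a rational orthogonal matrix $O$ and a rational training set in $\mathbb R^m\times\mathbb R$ such that $L$ is a positive rational multiple of $\mathcal L$ under $(a_j,b_j)=Ow_j$. Each $x_i$ corresponds to a rational input $\bar x_i\in\mathbb R^m$ and a rational $t_i>0$ with*
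$$S[\theta](\bar x_i)=t_i^{-1}\sum_jc_j\,\sigma(w_j\cdot x_i).$$

Thus gradient descent on (2) is an instance of (1), after a fixed rescaling of the step size. Points of weight zero serve as test points.

## 3 Main results

### 3.1 Undecidability of generalization

**Theorem 3.** *Let $H\subset\mathbb N$ be recursively enumerable. There exist a rational one-neuron teacher $f^\circ$, a rational training set labelled by $f^\circ$, a rational test point $x^\circ$, a rational neuron $\theta^\circ$, and rationals $\eta_+,y^\circ>0$ with the following property.*

*From $\ell\in\mathbb N$ and a rational $\eta\in(0,\eta_+]$, one can compute a rational three-neuron ghost. Start from $\theta^\circ$ together with this ghost. Then gradient descent with constant step size $\eta$ converges to a network $\theta_\infty$ with $L(\theta_\infty)=0$, and:*

1. *if $\ell\notin H$, then $S[\theta_\infty]=f^\circ$ on all of $\mathbb R^m$;*
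2. *if $\ell\in H$, then $|S[\theta_\infty](x^\circ)-f^\circ(x^\circ)|\ge y^\circ$.*

The ghost consists of a neuron with output weight zero, which stores $\ell$, and a cancelling pair with output weights of order $\eta^{-1/2}$. In the first case, the pair remains a ghost forever. In the second, training reads it out.

### 3.2 Undecidability of convergence

**Theorem 4.** *Let $H\subset\mathbb N$ be recursively enumerable. There exist a rational training set that one neuron fits exactly, a rational neuron $\theta^\circ$, and rationals $\eta_+,L_*>0$ with the following property.*

*From $\ell\in\mathbb N$, a width $p\ge2$ and a rational $\eta_-\in(0,\eta_+]$, one can compute a nonempty open rational box in $\mathbb R^{p(m+2)}$ whose center is $\theta^\circ$ together with a ghost. For every $\theta_0$ in the box and every sequence $\eta_t\in[\eta_-,\eta_+]$, gradient descent converges, and:*

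1. *if $\ell\notin H$, then $L(\theta_t)\ge L_*$ for all $t$, and $L(\theta_t)\to L_*$;*
2. *if $\ell\in H$, then $L(\theta_t)\to0$.*

*All coordinates of all iterates are bounded by a constant that depends only on $H$.*

Taking $H$ to be the halting problem gives the following.

**Corollary 5.** *Fix a sufficiently small rational constant step size.*

1. *On the training set of Theorem 3, no algorithm approximates $\lim_tS[\theta_t](x^\circ)$ to within $y^\circ/3$ from a rational $\theta_0$ of width four. This holds even under the promise that training converges to zero loss.*
2. *On the training set of Theorem 4, consider the rational $\theta_0$ of width two from which the loss falls below $L_*$. No computable function of $\theta_0$ bounds the time that this takes.*
3. *On the same training set, fix $p\ge2$ and draw the coordinates of $\theta_0$ as independent centered Gaussians with positive rational variances. The probability that the loss ever falls below $L_*$ is Turing equivalent to the halting problem.*

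## 4 Clock machines

Gradient descent will measure elapsed times only up to a bounded error. We therefore need a model of computation that tolerates such errors.

**Definition 6.** A *clock machine* has finitely many states, including an initial state and a halting state $h$, and finitely many real-valued clocks. Each state $u$ assigns to each clock $v$ a number $\mathrm{rate}(u,v)\in\{-1,0,1\}$. Each state $u\ne h$ *watches* one or two clocks of rate $-1$, and has a successor $\mathrm{next}(u,v)\ne u$ for each watched clock $v$. The state $h$ watches none.

A *perturbed run* is a sequence of *stages*. In state $u\ne h$ with clock values $\xi$, let $v$ be the watched clock of least value. The stage has any duration $D\in[\xi_v,\xi_v+3]$. Every other clock $v'$ changes by $D\cdot\mathrm{rate}(u,v')$. The clock $v$ takes any value in $[-1,1]$, and the state becomes $\mathrm{next}(u,v)$.

**Lemma 7** (Robust universality). *For every recursively enumerable $H$, there is a clock machine with six clocks and the following property. From $\ell,M\in\mathbb N$, one can compute a nonnegative integer vector $\xi^0$ such that every perturbed run starting within $1$ of $\xi^0$ in each coordinate satisfies:*

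1. *it reaches $h$ if and only if $\ell\in H$;*
2. *at the start of each stage, the least watched value is at least $M$, and at least $1/1200$ times the sum of all earlier durations;*
3. *at the start of each stage, any other watched value exceeds the least one by more than $3$.*

*Moreover, only one transition leads to $h$, and its clock is watched in no other state.*

## 5 Clock machines in the training dynamics

Fix the machine of Lemma 7, and let $N$ be its number of states. We run it on two neurons. The *processor* $(c,w)$ stores the state and the clocks. The *battery* $(\tilde c,\tilde w)$ supplies a slowly decaying residual.

### 5.1 Training data

The coordinates of $w$ are

- a coordinate $s$, which stays near $1$;
- a flag $\phi_u$ for each state $u$;
- two coordinates $z_v,r_v$ for each clock $v$, whose value is $\xi_v:=\log_2(r_v/|z_v|)$;
- a coordinate $\rho$, which prevents premature transitions;
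- three coordinates $k,o,\pi$, which report halting.

Write $\mathbf e_s,\mathbf e_u,\mathbf e_{z_v},\dots$ for the basis vectors, and $\hat w$ for $w$ without the coordinates $s$ and $\pi$. Put
$$\mu:=10^{-2},\qquad\lambda:=10^4,\qquad C:=8(N+5)\lambda,\qquad\delta:=\frac1{(N+5)(1+C)},\qquad\beta:=\frac1{16NC}.$$
A *pair* $x\pm q$ of weight $\omega$ means two points of weight $\omega/2$ each. Both of our data sets contain the following points.

**Springs.** These are pairs $\mathbf e_s\pm q$ with label $\mu$. We take $q=\mathbf e_{z_v}$ and $q=\mathbf e_{r_v}$ with weight $1$, $q=\mathbf e_\rho$ and $q=\mathbf e_k$ with weight $\lambda$, and $q=\sum_u\mathbf e_u$ with weight $C/(1+C)$. Let $A$ be their total weight.

**Gates.** For each state $u$, put $g_u:=\mathbf e_u-C\sum_{u'\ne u}\mathbf e_{u'}$. The gates of $u$ are $N+5$ pairs $g_u\pm q$ with label $0$ and weight $\delta$. We take $q=\frac C2\mathbf e_{u'}$ for each $u'\neq u$. For each clock $v$, we take $q=\mathbf e_{z_v}$, $\mathbf e_{r_v}$ or $0$ according as $\mathrm{rate}(u,v)$ is $1$, $-1$ or $0$.

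**Walls.** Let $u$ watch $v$, and put $u':=\mathrm{next}(u,v)$. The walls of $(u,v)$ are the two points
$$\beta(\pm\mathbf e_{z_v}-\mathbf e_{r_v})-\mathbf e_\rho-4\mathbf e_{u'}-\beta\sum_{u''\ne u,u'}\mathbf e_{u''}-\mathbf 1[u'=h]\,\mathbf e_k, \tag{3}$$
each with label $0$ and weight $1$. Their norm is less than $4.5$. Let $x_{\rm fin}$ be the wall with $u'=h$ and sign $+$.

**Leak.** This is the point $-\mathbf e_o$, with label $0$ and weight $1$.

The data set $\mathcal D_1$ has one further point, the *port* $x_{\rm port}:=x_{\rm fin}+\mathbf e_\pi$, with label $0$ and weight $1$. The data set $\mathcal D_2$ has instead the *target* $\mathbf e_o+\mathbf e_k$, with weight $1/2$ and a small rational label $\varepsilon>0$. The neuron $(1,\mu\mathbf e_s)$ fits $\mathcal D_1$ exactly, and the neuron $(1,\mu\mathbf e_s+\varepsilon\mathbf e_o)$ fits $\mathcal D_2$.

The vector
$$d:=(N+7)\mathbf e_s-\sum_u\mathbf e_u-\mathbf e_o+2\mathbf e_k$$
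satisfies $d\cdot x\ge1$ on every point and $d\cdot x\in[2,5]$ on the walls. Hence Lemma 2 applies.

The vector $-(d+6\mathbf e_\rho+6\mathbf e_\pi)$ is positive on the walls and negative on all other points. Let $\bar w$ be a small positive rational multiple of it. Then there are rationals $\kappa,\kappa'>0$ such that $|\tilde w-\bar w|\le2\kappa'$ implies
$$\tilde w\cdot x\ge\kappa\ \text{ on walls},\qquad\tilde w\cdot x<0\ \text{ on all other points},\qquad\sum_{\rm walls}(\tilde w\cdot x)^2\le\frac{\mu^2}{10}. \tag{4}$$

From now on, the constants in $O(\cdot)$ depend only on the machine and on $\bar w,\kappa,\kappa'$. We fix $\varepsilon$ sufficiently small in terms of these constants.

### 5.2 The loss in one state

Given a state $u$, let $\phi_\perp$ be the vector of the other flags. Let $K_u$ be the open cone defined by
$$0<\rho<\phi_u,\qquad|\phi_\perp|<2\sqrt N\beta\rho,\qquad0<|z_v|<\frac{\phi_u}2,\qquad0<r_v<\frac{\phi_u}2\quad\text{for all }v.$$

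**Lemma 8** (Decoupling). *Suppose that $w\in K_u$, $k>0$, $\sqrt N|\hat w|<s$, and that (4) holds. Then, near this point, the springs and gates contribute*
$$\frac A2(cs-\mu)^2+\frac{c^2}2Q_u(w)$$
*to $\mathcal L$, where*
$$\begin{aligned}Q_u(w):={}&\phi_u^2+C\Big(\sum_{u'\ne u}\phi_{u'}\Big)^2+\frac{\delta C^2}4|\phi_\perp|^2+\lambda(\rho^2+k^2)\\&+\sum_v\Big[\big(1+\delta\,\mathbf 1[\mathrm{rate}(u,v)=1]\big)z_v^2+\big(1+\delta\,\mathbf 1[\mathrm{rate}(u,v)=-1]\big)r_v^2\Big].\end{aligned}$$
*The processor is inactive on the walls of all other states. If also $k<\rho$, then a wall $x$ of $(u,v)$ satisfies*
$$w\cdot x=\beta(\pm z_v-r_v)-\rho'\qquad\text{for some }\rho'\in(\rho/2,3\rho). \tag{5}$$

Thus the clock coordinates decay separately, however different their sizes are. The state only selects their decay rates. When a watched clock runs out, a wall becomes active. The battery's residual on that wall is by then far larger than $\hat w$, so one gradient step moves $w$ into the cone of the next state.

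### 5.3 Simulation

Let $\Lambda$ bound the eigenvalues of all the forms $Q_u$. Fix a rational $\eta_+>0$ with $\eta_+\max(A,\Lambda)\le1/100$.

Let $u_{\rm in}$ be the initial state. Given $\xi^0$, let $\Omega$ be the open set of two-neuron networks such that
$$|c|<\frac\mu{10},\qquad|s-1|<10^{-3},\qquad\frac{\varepsilon^2}2<\tilde c<2\varepsilon^2,\qquad|\tilde w-\bar w|<\kappa',$$
$$w\in K_{u_{\rm in}},\qquad0<k<\min(\rho,-o),\qquad|\hat w|<\frac{\tilde c}2,$$
$$z_v>0,\qquad r_v>\varepsilon^3,\qquad|\xi_v-\xi_v^0|<1\quad\text{for all }v.$$
It contains the rational *base point* with $c=0$, $s=1$, $(\tilde c,\tilde w)=(\varepsilon^2,\bar w)$ and
$$\phi_{u_{\rm in}}=10\varepsilon^3,\qquad\rho=r_v=-o=2\varepsilon^3,\qquad k=\varepsilon^3,\qquad z_v=2^{-\xi^0_v}r_v,$$
all other coordinates being zero. At the base point, the processor is a ghost, and the battery is the neuron $\theta^\circ$ of Theorems 3 and 4.

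**Proposition 9** (Simulation). *From $\ell$ and a rational $\eta_-\in(0,\eta_+]$, one can compute $\xi^0$ with the following property. Run gradient descent on $\mathcal D_1$ or $\mathcal D_2$ from a point of $\Omega$, with step sizes in $[\eta_-,\eta_+]$. For $\mathcal D_1$, assume that $\pi=0$ initially.*

1. *If $\ell\notin H$, then neither neuron is ever active on the port or the target. The parameters converge, with $\hat w\to0$, $\tilde c\to0$ and $cs\to\mu$.*
2. *If $\ell\in H$, then there is a first time $t_h$ at which the processor is active on $x_{\rm fin}$. Its output there lies in $(0,10^{-3})$. At time $t_h+1$,*
$$w\in K_h,\qquad0<-o<k,\qquad|\hat w|\le\varepsilon^2,\qquad|cs-\mu|\le\varepsilon/2.$$
3. *If $\ell\in H$ and the data set is $\mathcal D_1$, then the processor is active on the port only at time $t_h$, and the battery never is. Afterwards $\pi<0$, and the parameters converge with the limits in (1).*

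It remains to turn the event at time $t_h$, which may be extremely small, into a change of fixed size. On $\mathcal D_1$, the single residual at the port upsets an unstable cancelling pair. On $\mathcal D_2$, the processor has become active on the target, and goes on to fit it.

## 6 Discussion

**Ghosts and implicit bias.** In lazy learning, the initial ghost does not affect the learned function. Theorem 3 shows that, once the hidden layer is trained, its effect can be noncomputable. In particular, no description of the implicit bias that covers all initializations can be evaluated by an algorithm, even if it may depend on the initialization, the data and the step size.

**Convergence guarantees.** Theorem 4 is consistent with convergence theorems for wide random networks, which give sufficient conditions. It shows that no decidable condition is both necessary and sufficient. By Corollary 5, no computable waiting time distinguishes a permanent plateau from a temporary one.

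**Limitations.** These are worst-case results. The training sets have exact symmetries, the boxes in Theorem 4 are very small, and the simulation is exponentially slow. Exact arithmetic is essential, since a device with finitely many states cannot have an undecidable halting problem. Theorem 3 is not claimed for an open set of initializations. Our proofs do not cover stochastic gradients, gradient flow, or a trainable output bias.

## References

Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190.

Abbe, E. and Sandon, C. (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.

Andrade, G. P., Frongillo, R., and Piliouras, G. (2023). No-regret learning in games is Turing complete. *ACM Conference on Economics and Computation*.

Asarin, E., Maler, O., and Pnueli, A. (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138:35–65.

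Blum, A. L. and Rivest, R. L. (1992). Training a 3-node neural network is NP-complete. *Neural Networks*, 5:117–127.

Chaitin, G. J. (1975). A theory of program size formally identical to information theory. *Journal of the ACM*, 22:329–340.

Chatziafratis, V., Roughgarden, T., and Wang, J. R. (2019). On the computational power of online gradient descent. *Conference on Learning Theory*. arXiv:1807.01280.

Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. *Advances in Neural Information Processing Systems*.

Henzinger, T. A., Kopke, P. W., Puri, A., and Varaiya, P. (1998). What's decidable about hybrid automata? *Journal of Computer and System Sciences*, 57:94–124.

Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *Advances in Neural Information Processing Systems*.

Koiran, P., Cosnard, M., and Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128.

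Lewkowycz, A., Bahri, Y., Dyer, E., Sohl-Dickstein, J., and Gur-Ari, G. (2020). The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.

Maass, W. (1996). Lower bounds for the computational power of networks of spiking neurons. *Neural Computation*, 8:1–40.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*, 50:132–150.

Šíma, J. and Orponen, P. (2003). Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 15:693–733.

Sonoda, S., Ishikawa, I., and Ikeda, M. (2021). Ghosts in neural networks: Existence, structure and role of infinite-dimensional null space. arXiv:2106.04770. Revised 2026.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

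Vardi, G. and Shamir, O. (2021). Implicit regularization in ReLU networks with the square loss. *Conference on Learning Theory*.

Welper, G. (2020). Universality of gradient descent neural network training. arXiv:2007.13664.

## A Further backgrounds

**Hardness and implicit bias.** Results in the line of Blum and Rivest (1992) concern the existence of weights that fit the data. For finite ReLU networks, that question is decidable, because the first-order theory of the reals is (Tarski, 1951). Vardi and Shamir (2021) showed that the implicit bias of a single ReLU neuron under the square loss is not expressed by any nontrivial function of its parameters. Theorem 3 concerns all effective descriptions, including those that depend on the data and the initialization.

**Dynamical systems that compute.** Recurrent networks (Siegelmann and Sontag, 1995), piecewise affine maps (Koiran et al., 1994) and replicator dynamics (Andrade et al., 2023) can simulate Turing machines. Šíma and Orponen (2003) simulated space-bounded computations in systems with an energy function. The additional difficulty here is that the update must be the gradient step of a square loss on fixed data, with both layers moving.

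**Borrowed ideas.** We use the counter machines of Minsky (1967). Computing with piecewise constant rates, and encoding a counter $n$ through $2^{-n}$, are standard for hybrid systems (Asarin et al., 1995; Henzinger et al., 1998). The transitions at the walls resemble the spiking computations of Maass (1996). The instability in B.6 is related to the catapult mechanism of Lewkowycz et al. (2020). The proof of Corollary 5(3) follows the usual argument for the halting probability of Chaitin (1975).

## B Theoretical details and proofs

A prime on a parameter denotes its value after one gradient step.

### B.1 Lemma 2

*Proof.* Rational points are dense on the unit sphere, so we may assume that $d$ is a rational unit vector. Let $O$ be the reflection that maps $d$ to $(0,\dots,0,-1)$, or the identity if these vectors agree. It is rational.

Put $t_i:=d\cdot x_i$. Then $Ox_i=t_i(\bar x_i,-1)$ for a rational $\bar x_i$, and $w\cdot x_i=t_i(a\cdot\bar x_i-b)$. By the positive homogeneity of $\sigma$,
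$$\mathcal L=\frac12\sum_i\omega_it_i^2\big(S[\theta](\bar x_i)-y_i/t_i\big)^2.$$
Repeat the example $(\bar x_i,y_i/t_i)$ a number of times proportional to $\omega_it_i^2$. ∎

### B.2 Lemma 7

*Proof.* We use the following theorem of Minsky (1967, Chapter 14). There is a program with two nonnegative integer counters that halts on the input $(2^\ell,0)$ if and only if $\ell\in H$. Each instruction increments a counter, or branches on whether a counter is zero and decrements it if not, or halts. We may assume that there is exactly one halting instruction.

**The machine.** The clocks are $X,Y,U,T_1,T_2,T_3$. Write $(Z\Rightarrow\text{list})$ for a state that watches $Z$ and gives the listed clocks rate $1$, or rate $-1$ if they carry a minus sign. Watched clocks have rate $-1$, and the remaining clocks have rate $0$.

Consider first an *exact* run, in which $D=\xi_v$ and the clock $v$ becomes $0$. Suppose that the $T_i$ start at zero. We use three routines, each of which returns the $T_i$ to zero.

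- $(Z\Rightarrow T_1,T_2)$, $(T_1\Rightarrow Z)$, $(T_2\Rightarrow Z)$ doubles $Z$.
- $(U\Rightarrow T_1,\pm Z)$, $(T_1\Rightarrow U)$ replaces $Z$ by $Z\pm U$.
- $(Z,U\Rightarrow T_1)$, $(T_1\Rightarrow Z,U)$ changes no value. Its first state watches both $Z$ and $U$, and so branches on which is smaller.

The clocks $X$ and $Y$ encode the two counters. A clock $Z$ encodes the value $n$ if
$$\frac ZU=\frac12+\frac34\,2^{-n}(1+\vartheta),\qquad|\vartheta|\le\frac1{10}. \tag{6}$$
Then $Z/U\in[1.175,1.325]$ if $n=0$, and $Z/U\in(0.5,0.9125]$ otherwise. Hence the third routine tests for zero.

To simulate an instruction, first perform its test, if it has one. Next, replace each $Z\in\{X,Y\}$ by $4Z$, $2Z+U$ or $8Z-2U$, according as its counter is kept, incremented or decremented. Finally, replace $U$ by $4U$. In an exact run, this preserves (6) with the same $\vartheta$. It takes at most $27$ stages, with durations in $[U/2,6U]$, where $U$ is the value at the start of the instruction.

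The halting instruction consists of $(U\Rightarrow T_3)$, followed by a state that watches $T_3$ and leads to $h$. Every occurrence of a stage in the program has its own state.

**Errors within an instruction.** Suppose that an instruction of a perturbed run starts with (6) and $|T_i|\le1$. Compare it with the exact run from $(X,Y,U,0,0,0)$. Both take the same branch, since the test comes first. If the clock values differ by at most $\Delta$ before a stage, then they differ by at most $2\Delta+3$ after it. Thus they never differ by more than $K:=2^{29}$.

Suppose that $U\ge100K$. Then all least watched values and all durations lie in $[U/4,7U]$, and the two values in a test differ by more than $3$. After a nonhalting instruction, $|T_i|\le1$ again, $U$ has at least tripled, and each ratio $Z/U$ differs from its exact value by at most $K/U$, with the old $U$.

**Errors over the run.** Put $n_0:=2^\ell$. Let $U_0$ be a multiple of $2^{n_0+2}$ with $U_0\ge\max(200K2^{n_0},8M)$. Let $\xi^0$ encode $(n_0,0)$ with $U=U_0$, $\vartheta=0$ and $T_i=0$.

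A perturbed run starts with $|\vartheta|\le4\cdot2^{n_0}/U_0$. At instruction $i\ge0$, we have $U\ge3^iU_0/2$, and the new counters are at most $n_0+i+1$. Hence, by induction,
$$|\vartheta|\le\frac{4\cdot2^{n_0}}{U_0}+\sum_{i\ge0}\frac43\,2^{n_0+i+1}\,\frac{2K}{3^iU_0}=\frac{(16K+4)\,2^{n_0}}{U_0}<\frac1{10}.$$
Thus every test is correct, which proves (1) and (3).

During any instruction, the earlier durations add up to at most $27\cdot7U\,(1+\frac13+\frac19+\cdots)<300U$. The least watched value is at least $U/4\ge M$. This proves (2). ∎

### B.3 Lemma 8

*Proof.* On $K_u$, we have $|\phi_\perp|_1<2N\beta\rho=\rho/(8C)$. By (4), the battery is inactive on the springs and gates. The processor is active on all springs, since $|q\cdot w|\le\sqrt N|\hat w|<s$.

For a gate of $u$, we have $g_u\cdot w>\frac78\phi_u$ and $|q\cdot w|<\frac12\phi_u$, so the processor is active. For a gate of $u'\ne u$, we have $g_{u'}\cdot w<-(C-\frac18)\phi_u$ and $|q\cdot w|\le\frac C2\phi_u$, so it is inactive.

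An active pair $x\pm q$ with label $y$ and weight $\omega$ contributes
$$\frac\omega2\Big[(c\,w\cdot x-y)^2+c^2(q\cdot w)^2\Big].$$
The gates of $u$ have total weight $1/(1+C)$. With $\psi:=\sum_{u'\ne u}\phi_{u'}$, the cross terms between $\phi_u$ and $\psi$ cancel:
$$\frac1{1+C}(\phi_u-C\psi)^2+\frac C{1+C}(\phi_u+\psi)^2=\phi_u^2+C\psi^2.$$
Summing over the springs and gates gives $Q_u$.

In any wall, the flags $\phi_\perp$ contribute at most $4|\phi_\perp|_1<\rho/2$ in absolute value. In a wall of another state, $\phi_u$ has coefficient at most $-\beta$, so
$$w\cdot x<\beta|z_v|-\beta\phi_u-\rho/2<0.$$
In a wall of $u$, the coefficient of $\phi_u$ is zero. This gives (5). ∎

### B.4 Control of the slow variables

Put
$$P:=cs-\mu,\qquad\alpha_t:=\eta_tc_t^2,\qquad\tau_t:=\sum_{i<t}\alpha_i,\qquad\Sigma_t:=\sum_{i<t}\eta_i.$$
Whenever Lemma 8 applies,
$$c'=c-\eta(APs+F),\qquad s'=s-\eta APc, \tag{7}$$
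where $F$ is the derivative in $c$ of all terms of $\mathcal L$ other than $AP^2/2$.

**Lemma 10.** *Start in $\Omega$. Suppose that the first $t$ steps satisfy (7), with $\max|F|\le\mu/1000$ and $\sum\eta|F|\le\mu/1000$. Suppose also that, in these steps, the processor's output on each wall lies in $[0,\kappa\tilde c]$. Then the following hold at time $t$.*

1. *$|s-1|\le0.002$, $|c|\le3\mu$ and $\sum_{i<t}\eta_iA|P_i|\le2.5\mu$.*
2. *$|P|\le1.2\mu\exp(-A\Sigma_t/2)+\max|F|$. In particular, $c\in[0.99\mu,1.01\mu]$ if $\Sigma_t\ge1$.*
3. *(4) holds, $0<\tilde c<2\varepsilon^2$, and $\sum_{i<t}\eta_i\tilde c_i=O(\varepsilon^2)$.*
4. *$\tilde c_t\ge\frac12\tilde c_{t_0}\exp\big(-(\tau_t-\tau_{t_0})/2\big)$ for all $t_0\le t$.*

*Proof.* We use induction on $t$. From (7),
$$P'=P\big[1-\eta A(ss'+c^2)\big]-\eta Fs'.$$
The induction hypothesis and $\eta A\le1/100$ give $ss'+c^2\in[1/2,2]$ and $|s'|\le2$. Hence
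$$|P'|\le(1-\eta A/2)|P|+2\eta|F|. \tag{8}$$
Since $|P_0|\le1.2\mu$ and $A\ge4$, iterating (8) gives the bound on $|P|$. Summing (8) gives
$$\sum\eta A|P|\le2|P_0|+4\sum\eta|F|\le2.5\mu.$$
Thus $s$ moves by at most $7.5\mu^2<10^{-3}$. The bounds on $c$ follow from $c=(\mu+P)/s$.

The residual on a wall $x$ lies between $\tilde c\,\tilde w\cdot x$ and twice this number. By (4),
$$\tilde c'=\tilde c\,(1-\eta b)\ \text{ with }\ b\in[\kappa^2,\mu^2/5],\qquad|\tilde w'-\tilde w|=O(\eta\tilde c^2).$$
Telescoping gives $\sum\eta\tilde c\le\tilde c_0/\kappa^2$. Hence $\tilde w$ moves by $O(\varepsilon^4)<\kappa'$, and (4) persists.

Finally, $1-\eta b\ge\exp(-\mu^2\eta/4)$. In a step with $\Sigma_i\ge1$, this is at least $\exp(-\alpha_i/2)$. The other steps have total step size at most $2$, and together contribute a factor of at least $1/2$. ∎

### B.5 Proposition 9

*Proof.* Choose an integer $M\ge1$ such that
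$$\exp(-M/2)\le\beta\kappa\mu\eta_-/5,\qquad\exp(M)\ge3/(\beta\varepsilon^3), \tag{9}$$
and take $\xi^0$ from Lemma 7. We show that the values $\xi_v$ follow a perturbed run, and that each stage in a state $u\ne h$ starts with
$$w\in K_u,\qquad0<k<\min(\rho,-o),\qquad|\hat w|\le\tilde c/2. \tag{10}$$
The argument is an induction on time. At each time, we use Lemma 10 for the preceding steps. Step 4 verifies its hypotheses for the current step.

**Step 1: motion between walls.** Let a stage start at time $t_0$, and put $\Delta:=\tau_t-\tau_{t_0}$. Suppose that the processor is active on no wall. It is inactive on the target, since $o+k<0$, and on the port, since $\pi=0$. By Lemma 8, and with the leak acting on $o$, one step has the following effect.

- $\phi_u$ and $o$ are multiplied by $1-\alpha$.
- $\rho$ and $k$ are multiplied by $1-\lambda\alpha$.
- $|\phi_\perp|$ is multiplied by at most $1-\lambda\alpha$, because $\delta C^2/4\ge\lambda$ and $\alpha\Lambda<1$.
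- Each $z_v$ and $r_v$ is multiplied by $1-\alpha$ or by $1-(1+\delta)\alpha$.

We call this the *linear step*. It preserves the first two conditions of (10). By Lemma 10(4),
$$|\hat w_t|\le\tfrac12\tilde c_{t_0}\exp(-\Delta)\le\tilde c_t\exp(-\Delta/2). \tag{11}$$
It changes every clock $v$ by exactly $\nu\cdot\mathrm{rate}(u,v)$, where
$$\nu:=\log_2\frac{1-\alpha}{1-(1+\delta)\alpha}\in[\delta\alpha,2\delta\alpha]. \tag{12}$$
The tick $\nu\le1$ is the same for all clocks. This is why changes in $c$ and in the step size cause no error.

**Step 2: the correct wall becomes active.** Let $v$ be the least watched clock. By (5), no wall is active while $\xi_v\ge0$. Once $\xi_v<0$, Lemma 7(2) and (12) give
$$\Delta\ge M,\qquad\Delta\ge\tau_{t_0}/2400,\qquad\text{and hence}\qquad\lambda\Delta\ge4\tau_t.$$
Therefore $\rho\le\exp(-4\tau_t)$.

On the other hand, a linear step multiplies $r_v$ by at least $\exp(-3\alpha)$, and the transitions of Step 3 can only add a positive amount to it. Thus $r_v>\varepsilon^3\exp(-3\tau_t)$. By (9), $\beta r_v>3\rho$. It follows from (5) that a wall is active whenever $\xi_v\le-1$.

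The ticks have divergent sum, by Lemma 10(2). Hence there is a first time $t\ge t_0$ at which a wall is active, and at that time $-2<\xi_v<0$. By Lemma 7(3), any other watched clock is still positive. So exactly one wall $x$ is active, namely the wall of $(u,v)$ with the sign of $z_v$.

**Step 3: the transition.** At this time, $\Sigma_t\ge\tau_t\ge M$, so $c\in[0.99\mu,1.01\mu]$. By (9) and (11),
$$|\hat w|\le\beta\kappa\mu\eta_-\tilde c/5,\qquad0<c\,w\cdot x\le\kappa\tilde c<10^{-3}. \tag{13}$$
The gradient step is the linear step followed by the addition of $-Jx$, where
$$J:=\eta c\,(c\,w\cdot x+\tilde c\,\tilde w\cdot x).$$
There is one exception. On $\mathcal D_1$, if $x=x_{\rm fin}$, then the port is also active. This adds $\alpha\,w\cdot x$ to $J$ and makes $\pi$ negative. In both cases, (4) and (13) give
$$0.99\,\eta_-\mu\kappa\tilde c\le J\le\tilde c/1000,\qquad|\hat w'+Jx|\le|\hat w|\le\beta J/4.$$

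Put $u':=\mathrm{next}(u,v)$. Reading off the coordinates from (3), we find that after the step:

- $\phi_{u'}>3J$ and $J<\rho<2J$;
- the other flags have norm at most $(\sqrt N+\frac14)\beta J$;
- $|z_v|$ and $r_v$ lie in $[\frac34\beta J,\frac54\beta J]$, so $|\xi_v|<1$;
- the other clock coordinates have made only the linear step;
- $|\hat w|\le5J\le\tilde c/2$.

Hence $w\in K_{u'}$. If $u'\ne h$, then $k$ and $o$ have also made only the linear step, and (10) holds for $u'$. If $u'=h$, then $k>J>-o>0$.

The ticks of the stage, including the last one, add up to a number between the starting value of $\xi_v$ and that value plus $3$. We have therefore performed one stage of a perturbed run.

**Step 4: the hypotheses of Lemma 10.** The condition on the walls is (13). In every step above, $|\hat w|\le\tilde c<2\varepsilon^2$. Thus Lemma 8 applies and $F=O(\tilde c^2)$. By Lemma 10(3), both $\max|F|$ and $\sum\eta|F|$ are $O(\varepsilon^4)$. This closes the induction.

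**Step 5: conclusion.** Suppose that $\ell\notin H$. Then the run never reaches $h$, and the processor is never active on $x_{\rm fin}$, the port or the target. The series $\sum\eta|P|$, $\sum\eta|F|$ and $\sum\eta\tilde c$ converge. Hence $c$, $s$ and $\tilde w$ converge. Since $\eta_t\ge\eta_-$, we also have $P\to0$ and $\tilde c\to0$, and so $\hat w\to0$. This proves (1).

Suppose that $\ell\in H$. The clock of the last transition has never been watched before, so its coordinate $z_v$ is still positive. Thus the last wall is $x_{\rm fin}$. Steps 3 and 4 give (2), where the bound on $P$ follows from Lemma 10(2), $\Sigma_t\ge M$ and (9).

On $\mathcal D_1$, Lemma 8 shows that no wall is active in $K_h$ while $k>0$. Neither is the port, since $\pi<0$. Hence linear steps continue forever, and the argument for (1) proves (3). ∎

### B.6 Theorem 3

*Proof.* We use $\mathcal D_1$, the teacher $(1,\mu\mathbf e_s)$ and the test point $x_{\rm test}:=x_{\rm port}+\mathbf e_\pi$. Since $d\cdot x_{\rm test}>0$, Lemma 2 covers this point. The teacher vanishes there.

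Choose a rational $B>0$ such that $G:=\eta B^2|x_{\rm port}|^2\in[20,30]$, and put
$$w_*:=-d+(d\cdot x_{\rm fin}+1/B)\,\mathbf e_\pi.$$
To the base point of $\Omega$, with $\eta_-=\eta$, append the cancelling pair
$$(c_+,w_+):=(B,w_*),\qquad(-c_-,w_-):=(-B/2,2w_*).$$
We have $w_*\cdot x_{\rm port}=1/B$ and $w_*\cdot x_{\rm test}\ge2$, while $w_*\cdot x\le-1$ on all other data.

We will see that $w_\pm$ move by $O(1/B)=O(\sqrt\eta)$. After decreasing $\eta_+$, the pair therefore stays active on $x_{\rm test}$ and inactive on all data except the port. It is not updated while the residual at the port is zero. By Proposition 9, this is so before time $t_h$, and after time $t_h$ neither the processor nor the battery is active on the port. Hence these two neurons follow exactly the trajectory of Proposition 9.

If $\ell\notin H$, then the pair never moves, and Proposition 9(1) shows that the limit represents the teacher.

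Suppose that $\ell\in H$. Put $y_\pm:=c_\pm w_\pm\cdot x_{\rm port}$, so that $y_\pm=1$ initially. Let $R$ be the residual at the port. An active member of the pair is updated by
$$w_\pm'=w_\pm\mp\eta Rc_\pm x_{\rm port},\qquad c_\pm'=c_\pm\Big(1\mp\frac{\eta Ry_\pm}{c_\pm^2}\Big).$$
As long as $|y_\pm|$ and $\sum|R|$ are at most $10^4$, the weights $c_\pm$ stay within a factor $1+O(\eta^2)$ of their initial values. Thus the active members satisfy
$$y_+'=y_+-\big(G+O(\eta^2)\big)R,\qquad y_-'=y_-+\big(G/4+O(\eta^2)\big)R. \tag{14}$$

At time $t_h$, we have $R\in(0,10^{-3})$. After this step, both members are still active and $R=y_+-y_-\ne0$. While both are active, (14) multiplies $|R|$ by at least $20$ in each step. Consequently, during this period,
$$y_++4y_-=5+O(\eta^2),\qquad|R|\le6,\qquad\sum|R|\le7.$$
After finitely many steps, exactly one member is inactive, and $|y_\pm|\le200$. The next step is as follows, up to errors $O(\eta^2)$.

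- If $y_-\le0$, then $R=y_+\ge5$. Hence $y_+'=(1-G)y_+<0$, and $y_--y_+'=\frac54+(G-\frac54)y_+\ge5$.
- If $y_+\le0$, then $-R=y_-\ge\frac54$. Hence $y_-'=(1-G/4)y_-<0$, and $y_+-y_-'=5+(G/4-5)y_-\ge5$.

Now both members are inactive on all data, and they never move again. The bounds $10^4$ have held throughout, and the final values satisfy $|y_+-y_-|\ge4$. By Proposition 9(3), the loss tends to zero.

The vectors $w_\pm$ have moved only along $x_{\rm port}$, and by $O(1/B)$. Therefore the output of the pair at the test point is
$$(y_+-y_-)\,\frac{x_{\rm port}\cdot x_{\rm test}}{|x_{\rm port}|^2}+O(B\eta^2).$$
The fraction exceeds $1$, and $B\eta^2=O(\eta^{3/2})$. So this output has absolute value at least $3$. In the limit, the other two neurons vanish at $x_{\rm test}$, because $\hat w\to0$, $\pi<0$ and $\tilde c\to0$. Lemma 2 completes the proof. ∎

### B.7 Theorem 4

*Proof.* We use $\mathcal D_2$. If $p>2$, we add $p-2$ neurons in a small neighborhood of $(0,-d)$. They are inactive on all data and never move.

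After the change of coordinates in Lemma 2, the admissible initializations form an open semialgebraic set with a rational description. By Tarski's decision procedure, we can compute a rational box inside it, centered at the base point with the extra neurons equal to $(0,-d)$.

If $\ell\notin H$, then Proposition 9(1) shows that the target contributes $\varepsilon^2/4$ to $\mathcal L$ at all times, and that all other terms tend to zero. Let $L_*$ be the corresponding value of $L$.

Suppose that $\ell\in H$. Put
$$E:=\varepsilon-c\,(o+k),\qquad\bar Q:=Q_h(w)-\lambda k^2.$$
We claim that, from time $t_h+1$ on, $w\in K_h$, the conclusions of Lemma 10 hold, and
$$0<E<\varepsilon,\qquad0<k\le\frac{3E}{4\lambda\mu},\qquad\sigma(-o)\le E,\qquad\bar Q\le E,\qquad|P|\le E. \tag{15}$$
At time $t_h+1$, this follows from Proposition 9(2), because $E=\varepsilon-O(\varepsilon^2)$.

Assume the claim up to some time. Then $c\in[0.99\mu,1.01\mu]$ and $|\hat w|=O(\varepsilon)$. The processor is active on the target, since $E<\varepsilon$. By Lemma 8, it is active on no wall. The flags, the clock coordinates and $\rho$ make the linear step, so $w$ stays in $K_h$. Furthermore,
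$$k'=(1-\lambda\alpha)k+\frac{\alpha E}{2c},\qquad o'=o+\alpha\,\sigma(-o)+\frac{\alpha E}{2c},$$
$$F=c\big(\bar Q+\lambda k^2+\sigma(-o)^2\big)-\tfrac12E\,(o+k).$$
By (15), $|F|\le(1.01\mu+O(\varepsilon))E\le E/8$. Hence $|c'-c|=O(\eta E)$ by (7). Now
$$E'=E-\alpha E+\alpha\lambda ck-\alpha c\,\sigma(-o)-(c'-c)(o'+k').$$
Here $0\le\lambda ck\le0.76E$ and $0\le c\,\sigma(-o)\le0.011E$, and the last term is $O(\varepsilon\alpha E)$. Therefore
$$(1-1.1\alpha)E\le E'\le(1-0.2\alpha)E. \tag{16}$$

The other quantities in (15) satisfy
$$0<k'\le(1-0.3\lambda\alpha)\frac{3E}{4\lambda\mu},\qquad\sigma(-o')\le(1-49\alpha)E,$$
$$\bar Q'\le(1-\alpha)^2E,\qquad|P'|\le(1-\eta)E,$$
where the last bound follows from (8). Each of these four factors is at most $1-1.1\alpha$. Thus (16) shows that (15) is preserved.

By (16), $\sum\eta E=O(\varepsilon)$. Hence $\max|F|$ and $\sum\eta|F|$ are $O(\varepsilon)$, and Lemma 10 continues to apply. This proves the claim.

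By (15) and (16), the quantities $E$, $P$, $k$, $\bar Q$ and $\sigma(-o)$ tend to zero. So does $\tilde c$, by Lemma 10(3). Hence $\mathcal L\to0$. The increments of $c$, $s$, $o$ and $\tilde w$ are summable, so the parameters converge.

In both cases, the bounds that we have obtained on the parameters are independent of $\ell$, $p$ and the step sizes. ∎

### B.8 Corollary 5

*Proof.* Let $H$ be the halting problem. An algorithm as in (1) would separate the two cases of Theorem 3, and so decide $H$. A bound as in (2) would decide $H$ by running gradient descent for that many steps, in rational arithmetic, from the center of the box of Theorem 4.

For (3), let $\mathcal E_t$ be the set of initializations whose loss falls below $L_*$ by time $t$, and put $\mathcal E:=\bigcup_t\mathcal E_t$. Each $\mathcal E_t$ is semialgebraic, with a rational description that can be computed from $t$.

The Gaussian measure of such a set is computable to any accuracy. Indeed, its boundary has measure zero, so Tarski's procedure lets us exhaust both the set and its complement by rational boxes. Hence $\Pr(\mathcal E)=\sup_t\Pr(\mathcal E_t)$ is computable from the halting problem.

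Conversely, suppose that we can approximate $\Pr(\mathcal E)$ to any accuracy. Given $\ell$, compute the box $\mathcal B$ of Theorem 4, and search for a time $t$ such that
$$\Pr(\mathcal E)-\Pr(\mathcal E_t)<\tfrac12\Pr(\mathcal B).$$
The search ends, since $\Pr(\mathcal B)>0$. If $\ell\in H$, then $\mathcal B\subset\mathcal E$, so $\mathcal B$ meets $\mathcal E_t$. If $\ell\notin H$, then $\mathcal B$ is disjoint from $\mathcal E$. Whether $\mathcal B$ meets $\mathcal E_t$ is decidable, and this decides whether $\ell\in H$. ∎
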